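# Channel Capacity under Codebook Complexity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fraction of capacity that a $k$-bit program for a codebook guarantees, in the worst case over discrete memoryless channels with $a$ inputs. The program may depend on the channel, and the receiver knows the channel. Our upper and lower bounds match, up to absolute constants, for every $a\ge2$ and every $k$ above a constant. In particular, a fixed fraction $\sigma\in(0,1)$ of capacity costs $\Theta(a^\sigma)$ bits. The encoders run in polynomial time, with no hardness assumption. The converses allow unlimited time and any fixed oracle.

## 1 Introduction

Suppose that Bob knows a noisy channel $W$ and Alice does not. Before they communicate, Alice must be given a codebook. Epstein [7] calls this the naive sender paradigm and studies it with the EL Theorem. For a computable input distribution $Q$ and a rate $R<I(Q,W)$, he obtains codebooks of block length $n$ and vanishing error whose programs $\mathsf p$ satisfy
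$$\|\mathsf p\|<^{\log}\mathbf K(n,R,Q)+\mathbf I((n,R,Q,W);\mathcal H).$$
Here $\mathbf K$ is prefix complexity, and the last term is mutual information with the halting sequence.

This suggests a tradeoff, since more complex distributions can give higher rates. But it does not say how complex a good $Q$ must be, and it has no converse. We ask for the tradeoff itself: *what fraction of capacity can always be reached with $k$ bits?*

Let $\rho(a,k)$ be this fraction, in the worst case over channels with $a$ inputs and any finite output alphabet. The program receives $a$, $n$ and $R$ for free, so only information about the channel is charged. Section 2 gives the formal definition.

**Theorem 1 (Tradeoff).** *There is a constant $k_0$ such that the following hold for all integers $a\ge2$ and $k\ge k_0$. All implied constants are independent of $a$ and $k$.*

1. *If $k\le\log a$, then*
$$\rho(a,k)=\Theta\!\left(\frac{2^k}{a}\cdot\frac{\log a-k+1}{\log a}\right).$$
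2. *If $\log a\le k\le a$ and $\kappa=k/\log a$, then $\rho(a,k)=\Omega(1/\log a)$ and*
$$\rho(a,k)=\frac{\log\kappa+\log\log2\kappa\pm O(1)}{\log a}.$$
3. *If $k\ge a$, then*
$$1-\rho(a,k)=\Theta\!\left(\frac{2^{-2k/(a-1)}}{\log a}\right).$$

**Corollary 1.** *There is a constant $c_1$ such that, for $c_1/\log a\le\sigma\le1-c_1/\log a$, the least $k$ with $\rho(a,k)\ge\sigma$ is $\Theta(a^\sigma/\sigma)$.*

For example, half of the capacity costs $\Theta(\sqrt a)$ bits in the worst case.

The closest earlier work concerns a single input distribution. On binary-input channels the uniform distribution attains at least 94.2% of capacity; see Shulman and Feder [14]. The additive loss from approximating an optimal input is bounded by a divergence between the inputs [2], and the exponent $2/(a-1)$ is familiar from covering the simplex in divergence [15]. Part 3 bounds the relative loss, uniformly in $a$ and with the sharp factor $1/\log a$, so it also applies to channels of arbitrarily small capacity. Relative loss from quantizing the *output* is studied in [1].

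Egger et al. [6] give channel-dependent bounds on the loss from discarding input letters. An entropy inequality of Bristiel and Caputo [3, Theorem 1.1] implies that $m$ random letters retain, on average, a fraction $\log m/\log a$ of the information of the uniform input. Lemma 4 below is related to that inequality, but treats general roundings of an optimal input. Listing the retained letters would cost a logarithmic factor more than Corollary 1 allows.

### 1.1 Resource Bounded Codebooks

The time bounded results in [7] assume a circuit lower bound. For codebooks, we show that the tradeoff survives a time bound without any assumption.

**Theorem 2 (Resource Bounded Tradeoff).** *Theorem 1 and Corollary 1 remain true if encoding must take time polynomial in $n$, $a$, $k$ and the length of $R$. They also remain true if programs may query a fixed oracle, such as $\mathcal H$, that does not depend on the channel. In both cases the decoder is unrestricted.*

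That one codebook can serve every $W$ with $I(Q,W)>R$ is classical [4], and it explains why no halting term appears. Our contribution is to determine how many bits a good $Q$ needs.

### 1.2 Future Work

Our hard channels have up to $a+2$ outputs. What is the tradeoff when the output alphabet is much smaller? For fixed $\sigma$, is the cost in Corollary 1 asymptotic to a constant times $a^\sigma$?

## 2 Conventions

We write $\log$ for the binary logarithm, $\ln^+=\max(\ln,0)$ and $L=\ln a$. The input alphabet is $\mathcal X=\{1,\dots,a\}$. A channel $W$ has rows $W_x$, and an input distribution $Q$ produces the output distribution $QW$. Mutual information is $I(Q,W)$, capacity is $C=C(W)$, and $D$ is Kullback–Leibler divergence. The ratio $I/C$ does not depend on the unit. We use bits through Section 3 and nats afterwards.

For every output distribution $V$,
$$\sum_xQ(x)D(W_x\|V)=I(Q,W)+D(QW\|V).\tag{1}$$
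If $P=(p_x)$ achieves capacity, then [8, Theorem 4.5.1]
$$D(W_x\|PW)=C\quad\text{whenever }p_x>0.\tag{2}$$

Fix an optimal plain universal machine $U$ with polynomial simulation overhead. Constants may depend on $U$.

**Definition 1.** A program $\mathsf p$ *attains* a rational rate $R>0$ on $W$ if, for all large $n$, the map $z\mapsto U(\mathsf p,a,n,R,z)$ is an encoder $\{0,1\}^{\lceil nR\rceil}\to\mathcal X^n$, and its average error under optimal decoding tends to $0$. Let $R_k(W)$ be the supremum of those $R_0\ge0$ for which each rational $R\in(0,R_0)$ is attained by some program of at most $k$ bits. Then
$$\rho(a,k)=\inf_{W:\,C(W)>0}R_k(W)/C(W).$$

The function $\rho$ is at most $1$ and is nondecreasing in $k$. A *$j$-bit description* of a rational distribution is a string of at most $j$ bits from which a fixed algorithm, given $a$, prints the distribution in time polynomial in $a$ and $j$.

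## 3 Codebooks and Distributions

This section reduces both directions of the problem to statements about input distributions. The first reduction uses varying inner codes, an idea of Justesen [11] and of Delsarte and Piret [5].

**Lemma 1.** *There is a constant $c$ with the following property. If every channel on $\mathcal X$ has a distribution $Q$ with a $(k-c)$-bit description and $I(Q,W)\ge\sigma C$, then $\rho(a,k)\ge\sigma$, with polynomial time encoders.*

**Proof.** It suffices to give one polynomial time encoder that takes $Q,n,R$ as parameters and has vanishing error whenever $I(Q,W)>R$. In this proof, asymptotic notation refers to $n\to\infty$ with $Q,W,R$ fixed. If $n$ is too small for the construction, the encoder prints a fixed word.

Put $\nu=\lceil(\log n)^{1/3}\rceil$, $w=\lceil\nu R+\sqrt\nu\rceil$ and $t=\lceil\log n\rceil\le\nu^3$. Affine maps over $\mathrm{GF}(2^{\nu^2})$ give a pairwise independent family of $2^{2\nu^2}=n^{o(1)}$ maps $\{0,1\}^w\to\{0,1\}^{\nu^2}$. Convert each group of $\nu$ output bits to a letter, using the inverse distribution function of $Q$. This gives a family of inner codes of length $\nu$. Their letters have a distribution $Q_\nu\to Q$, supported within the support of $Q$.

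Shannon's random coding bound [13] needs only pairwise independence. For any $\gamma>0$, it bounds the mean error of the family by
$$\Pr\Big[\sum_{j\le\nu}i(X_j;Y_j)\le w+\gamma\nu\Big]+2^{-\gamma\nu},$$
where $i$ is the information density of $(Q_\nu,W)$. Take $\gamma=(I(Q,W)-R)/3$. Hoeffding's inequality bounds this expression by $\varepsilon=2^{-\Omega(\nu)}$.

The outer code is a Reed–Solomon code over $\mathrm{GF}(2^{wt})$ of length $n'=\lfloor n/(\nu t)\rfloor$. The message fills the coefficients of the polynomial, starting with the constant term. The rate of this code is $1-\Omega(\nu^{-1/2})$, so it corrects $\Omega(n'/\sqrt\nu)$ errors. Split each symbol into $t$ blocks of $w$ bits, encode the blocks by cycling through the inner family, and pad to length $n$.

For a uniform message every block is uniform. The number of blocks exceeds the size of the family, so the expected number decoded wrongly is at most $2n't\varepsilon$. By Markov's inequality, the error probability is $O(t\sqrt\nu\,\varepsilon)=o(1)$. $\square$

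**Lemma 2.** *Let $N=2^{k+1}$. Suppose that for all $Q_1,\dots,Q_N$ there is a channel with $C>0$ and $\max_iI(Q_i,W)\le\sigma C$. Then $\rho(a,k)\le\sigma$, relative to any fixed oracle.*

**Proof.** Fix $\sigma'>\sigma$. For each $W$, the lists with $\max_iI(Q_i,W)<\sigma'C(W)$ form an open set. By compactness, finitely many channels cover all lists. Erasing the output with probability $1-\tau$ multiplies $I(\cdot,W)$ by $\tau$. We may therefore assume that these channels share one capacity $C>0$ and that $R=\sigma'C$ is rational. This prevents the free input $R$ from identifying the channel.

Fewer than $N$ programs of at most $k$ bits give encoders of rate $R$ for all large $n$. For such a program $\mathsf p$, let $Q_{\mathsf p,n}$ be the letter frequencies of its whole codebook. Pass to a subsequence on which every $Q_{\mathsf p,n}$ has a limit $Q_{\mathsf p}$. One of our channels has $I(Q_{\mathsf p},W)<R$ for all these programs. Fano's inequality and the concavity of $I(\cdot,W)$ give
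$$(1-\varepsilon_n)nR\le nI(Q_{\mathsf p,n},W)+1,$$
where $\varepsilon_n$ is the error. So no program attains $R$, and $R_k(W)\le\sigma'C$. $\square$

## 4 Rounding an Optimal Input

For $s>0$ and $T>1$, define
$$\theta(s,T)=\frac1{\ln T}\int_1^T\frac{dv}{v(1+sv)^2}.$$
We use three estimates:
$$\theta(s,T)\ge1-\frac{2sT}{\ln T},\tag{3}$$
$$\theta(s,T)\ge\frac{\ln(1/s)-2}{\ln T}\qquad(s\le1,\ T\ge1/s),\tag{4}$$
$$\theta(s,T)\ge\frac{\ln(2/s)}{9\ln T}\qquad(s\le1,\ T\ge2/s).\tag{5}$$
For the first two, use $(1+sv)^{-2}\ge1-2sv$ on $[1,T]$ and $[1,1/s]$ respectively. For the third, use $(1+sv)^{-2}\ge1/9$ on $[1,2/s]$.

The next lemma compares two divergences through their generating functions, a standard method [12].

**Lemma 3.** *If distributions $A,V$ satisfy $A\le TV$ pointwise, then*
$$D\Big(A\,\Big\|\,\frac{V+sA}{1+s}\Big)\ge\theta(s,T)\,D(A\|V).$$

**Proof.** With $f=A/V$, the two divergences are the $V$-averages of
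$$\Psi(f)=f\ln\frac{(1+s)f}{1+sf}-\frac{f-1}{1+s}\qquad\text{and}\qquad\varphi(f)=f\ln f-f+1.$$
Both functions vanish at $1$. Their derivatives are $\Psi'(f)=\int_1^f\frac{dv}{v(1+sv)^2}$ and $\varphi'(f)=\ln f$. Thus $\Psi'/\varphi'$ is the mean of $(1+sv)^{-2}$ between $1$ and $f$ with respect to $dv/v$. This mean decreases in $f$, so it is at least $\theta(s,T)$ for $0<f\le T$. Integrating from $1$ gives $\Psi\ge\theta(s,T)\varphi$ on $[0,T]$. $\square$

The following lemma is the main tool. It resembles the resolvability bound of Hayashi [9], but it controls the relative loss and uses only second moments.

**Lemma 4 (Rounding).** *Let $P$ achieve capacity. Let $\xi_x\ge0$ be pairwise independent, with $\mathbf E\xi_x=p_x$ and $\operatorname{Var}\xi_x\le sp_x$. Put $Z=\sum_x\xi_x$ and $Q=\xi/Z$, and read $Z^2I(Q,W)$ as $0$ when $Z=0$. On the support of $P$, choose numbers $T_x>1$ with $T_x\ge1/p_x$. Then $\mathbf EZ^2\le1+s$ and*
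$$\mathbf E\big[Z^2I(Q,W)\big]\ge(1+s)\,C\sum_xp_x\,\theta(s,T_x).$$

**Proof.** The first claim follows by adding variances. For the second, let $V=PW$ and discard letters with $p_x=0$ and outputs with $V(y)=0$. Fix an output $y$ and put
$$f_x=\frac{W_x(y)}{V(y)},\qquad g_x=\frac{(1+s)f_x}{1+sf_x}.$$
Write $Qf=\sum_xQ(x)f_x$, so that $Pf=1$. The log-sum inequality and $\ln v\le v-1$ give
$$\sum_xQ(x)f_x\ln\frac{f_x}{Qf}\ \ge\ Q(f\ln g)-Qf\cdot\ln Qg\ \ge\ Q(f\ln g)-Qf\cdot(Qg-1).$$
The $V$-average of the left side is $I(Q,W)$. Multiplied by $Z^2$, the right side becomes the quadratic form
$$\sum_{x,x'}\xi_x\xi_{x'}\,f_x(\ln g_x-g_{x'}+1).$$
Its diagonal coefficients are nonpositive. Its expectation is therefore at least
$$\sum_xp_x\big[(1+s)f_x\ln g_x-(1+sf_x)(g_x-1)\big]=(1+s)\sum_xp_xf_x\ln g_x,$$
because $(1+sf_x)(g_x-1)=f_x-1$. Averaging over $y$ gives
$$\mathbf E\big[Z^2I(Q,W)\big]\ge(1+s)\sum_xp_x\,D\Big(W_x\,\Big\|\,\frac{V+sW_x}{1+s}\Big).$$
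Since $W_x\le V/p_x$, Lemma 3 and (2) finish the proof. $\square$

## 5 Simple Input Distributions

We give one construction for each range of $k$.

### 5.1 Short Descriptions

**Lemma 5.** *Let $0\le j\le\log a$ be an integer and $t=\lceil a2^{-j}\rceil$. Every channel has a distribution $Q$ with a $j$-bit description and*
$$I(Q,W)\ge\frac{\ln2t}{18\,t\ln2a}\,C.$$

**Proof.** Split $\mathcal X$ into $2^j$ fixed nonempty blocks of size at most $t$. Let $V$ be the average of all rows of $W$. By (1), some $x$ has $D(W_x\|V)\ge C$. Let $Q$ be the equal mixture of the uniform distributions on $\mathcal X$ and on the block of $x$. It is described by the $j$-bit index of that block.

Put $s=1/t$ and $V'=QW$. Convexity gives
$$2I(Q,W)\ge D(V\|V')+sD(W_x\|V').$$
By (1), the right side, as a function of $V'$, is smallest at $(V+sW_x)/(1+s)$. Evaluate it there and drop the first term. Since $W_x\le2aV$, Lemma 3 and (5) give the claim. $\square$

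### 5.2 Medium Descriptions

We round $P$ to about $M$ atoms. A short random seed ranks the letters, and we record only how the sample departs from that ranking. This saving is in the spirit of the EL Theorem and of [10]. When $P$ is far from uniform, each atom costs more to describe, but fewer atoms are needed. The choice of $M$ balances these two effects.

**Lemma 6.** *Let $m$ be an integer with $e^4\le m\le a$. Every channel has a distribution $Q$ with an $O(mL/\ln m)$-bit description and*
$$I(Q,W)\ge\frac{\ln m-O(1)}{L}\,C.$$

**Proof.** Let $P$ achieve capacity. Put
$$\sigma=\frac{\ln m-3}{L},\qquad T_x=\max\Big(m,\frac1{p_x}\Big),\qquad\Delta=\sum_xp_x\ln^+\frac a{T_x},\qquad M=\Big\lceil\frac m{1+\sigma\Delta}\Big\rceil.$$
Then $0<\sigma<1$, $M\le m$ and $\Delta\le L\le m/\sigma$. Also $m/\sigma=\Theta(mL/\ln m)$.

*The sample.* Let $a'\in[a,2a)$ be a power of two. Let $h:\mathcal X\to\{0,\dots,a'-1\}$ be a random polynomial of degree at most $3$ over $\mathrm{GF}(a')$. Put $u_x=(h(x)+\omega_x)/a'$, with independent uniform $\omega_x\in[0,1)$. The $u_x$ are uniform and 4-wise independent. Let
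$$n_x=\lfloor Mp_x\rfloor+\mathbf 1\big[u_x<Mp_x-\lfloor Mp_x\rfloor\big].$$
Lemma 4 applies to $\xi_x=n_x/M$ with $s=1/M$. Let $Z$ and $Q$ be as in that lemma.

*Information.* Since $\ln^+(T_x/a)\le1/(ap_x)$, we have $\sum_xp_x\ln T_x\le L-\Delta+1$. Moreover,
$$\ln M-2\ge\ln m-\sigma\Delta-2\ge\sigma(L-\Delta+1).$$
By (4) and Jensen's inequality, $\sum_xp_x\theta(s,T_x)\ge\sigma$. Hence
$$\mathbf E\big[Z^2I(Q,W)\big]\ge(1+s)\,\sigma C.\tag{6}$$

*Description.* The support of $Q$ is $S=\{x:u_x<\pi_x\}$, where $\pi_x=\min(1,Mp_x)$. Put $\beta_x=\min(1,(M/h(x))^2)$, with $\beta_x=1$ when $h(x)=0$.

First write $M$ and $h$, using $O(L)$ bits. Next write $S$ by arithmetic coding, under the product measure that includes $x$ with probability $\beta_x/(1+\beta_x)$. This takes
$$O\Big(1+\sum_x\beta_x+\sum_{x\in S}\ln\frac1{\beta_x}\Big)$$
bits. Finally write the $n_x$ for $x\in S$ in unary. Decoding takes polynomial time and does not need the $\omega_x$.

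Let $\ell_x=\ln^+(2a\pi_x/M)$. For $x\in S$ we have $h(x)<2a\pi_x$, so $\ln(1/\beta_x)\le2\ell_x$. The description therefore has length $O(L+Y)$, where
$$Y=\sum_x\big(\beta_x+n_x+\ell_x\mathbf 1[x\in S]\big).$$
We have $\mathbf E\sum\beta_x\le2M+1$ and $\mathbf E\sum n_x=M$. Also $\pi_x\le m/T_x$, so $\ell_x\le\ln(2m/M)+\ln^+(a/T_x)$. Using $\pi_x\le Mp_x$,
$$\sum_x\pi_x\ell_x\le M\ln\frac{2m}M+M\Delta\le m+\frac m\sigma+L.$$
Thus $\mathbf EY=O(m/\sigma)$.

After subtracting $\lfloor Mp_x\rfloor$, each summand of $Y$ is a function of $u_x$ with values in $[0,2+\ln2a]$. Hence $\operatorname{Var}Y=O(Lm/\sigma)$. By Chebyshev's inequality, the event $\mathcal B=\{Y>\mathbf EY+m/\sigma\}$ has probability $\delta=O((\ln m)/m)$.

*Removing long descriptions.* We must show that $\mathcal B$ contributes little to (6). Let $J$ be the largest information of a uniform distribution on two letters. If $J\ge\sigma C$, that distribution proves the lemma with $O(L)$ bits. So assume $J<\sigma C$.

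For nonempty $S$, let $V_S$ be the average of the rows in $S$. Apply (1), then Lemma 3 and (5) with parameters $1$ and $2|S|$, and then convexity:
$$I(Q,W)\le\max_{x\in S}D(W_x\|V_S)\le13\ln(2|S|)\max_{x,x'}D\Big(W_x\,\Big\|\,\frac{W_x+W_{x'}}2\Big)\le26J\ln(2|S|).$$
Since $|S|\le MZ$, this is at most $26\sigma C(\ln2m+Z)$.

The variable $MZ$ is a sum of 4-wise independent indicators, some of them constant, with mean $M\ge1$. Its fourth moment is at most $M+7M^2+6M^3+M^4$, so $\mathbf EZ^4\le15$. Hölder's inequality gives
$$\mathbf E\big[Z^2I(Q,W)\mathbf 1_{\mathcal B}\big]=O\big(\sigma C\,\delta^{1/4}\ln m\big)=O(C/L).$$
Subtract this from (6) and use $\mathbf EZ^2\le1+s$. Either the claimed bound is nonpositive and any $Q$ will do, or some outcome outside $\mathcal B$ has $Z>0$ and $I(Q,W)\ge(\sigma-O(1/L))C$. That outcome has a description of $O(m/\sigma)$ bits. $\square$

### 5.3 Long Descriptions

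Here we use the standard square-root grid, scaled so that one coordinate is almost free.

**Lemma 7.** *For every integer $b\ge0$, every channel has a distribution $Q$ with a description of $(a-1)b+O(a)$ bits and*
$$I(Q,W)\ge\big(1-12\cdot4^{-b}/L\big)\,C.$$

**Proof.** Let $P$ achieve capacity, let $x_0$ be its heaviest letter, and put $M=a4^b$. Let $i$ be least with $4^i\ge Mp_{x_0}$. Then $b\le i\le b+\log a$, and $\gamma=p_{x_0}4^{-i}$ lies in $(1/(4M),1/M]$.

Independently for each $x$, round $v=p_x/\gamma$ to a neighboring square $j_x^2$, preserving its mean. Put $\xi_x=\gamma j_x^2$. If $j^2\le v<(j+1)^2$, then
$$\operatorname{Var}\xi_x=\gamma^2(v-j^2)\big((j+1)^2-v\big)\le3\gamma^2v\le3p_x/M.$$
Apply Lemma 4 with $s=3/M$ and $T_x=\max(a,1/p_x)$. Since $\sum p_xT_x\le2a$, estimate (3) shows that some outcome has the required information.

Every outcome has $j_{x_0}=2^i$ and, by Cauchy–Schwarz, $\sum_xj_x\le a+\sqrt{a/\gamma}\le3a2^b$. Write $x_0$, then $i-b$, then the quotients $\lfloor j_x/2^b\rfloor$ in unary. This takes $O(a)$ bits. Finish with the $b$-bit remainders for $x\ne x_0$. The length of this last part determines $b$. $\square$

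## 6 Hard Channels

In this section $Q_1,\dots,Q_N$ are arbitrary distributions on $\mathcal X$. The *score* of a channel with $C>0$ is $\max_iI(Q_i,W)/C$.

For $S\subseteq\mathcal X$, let $W^S$ transmit the letters of $S$ perfectly and erase all others. Its capacity is $\ln\min(|S|+1,a)$. Put $\psi(q)=q\ln(e/q)$, which increases on $[0,1]$. The erasure symbol contributes at most $Q(S)$ to the output entropy, so
$$I(Q,W^S)\le\sum_{x\in S}\psi(Q(x)).\tag{7}$$

### 6.1 Short Lists

**Lemma 8.** *If $N\le2a$ and $t=a/N$, some channel has score $O\big(\frac{\ln4t}{tL}\big)$.*

**Proof.** We may assume $a$ is large. At least half of the letters lie in $G=\{x:\sum_iQ_i(x)\le2/t\}$.

Suppose $t\ge a^{1/4}$. Let one letter $x\in G$ produce the output $0$, and let all other letters produce a fair bit. The capacity is a positive absolute constant. By (1), $I(Q_i,W)\le Q_i(x)\ln2$. The score is $O(1/t)$, which suffices because $\ln4t\ge L/4$.

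Suppose $t<a^{1/4}$. Choose a uniformly random $S\subseteq G$ of size $\lfloor a^{1/4}\rfloor$. Call $x$ heavy for $Q_i$ if $Q_i(x)>a^{-2/3}$. Each $Q_i$ has at most $a^{2/3}$ heavy letters. So $S$ contains $13$ of them with probability at most $(2a^{-1/12})^{13}<1/N$. Hence some $S$ contains at most $12$ heavy letters of each $Q_i$. By (7),
$$I(Q_i,W^S)\le12\,\psi(\min(1,2/t))+a^{1/4}\psi(a^{-2/3})=O\Big(\frac{\ln4t}t\Big),$$
while $C(W^S)\ge L/4$. $\square$

### 6.2 Medium Lists

**Lemma 9.** *Let $e^4\le m\le a$ be real. If $\log N\le mL/\ln m$, some channel has score at most $(\ln m+10)/L$.*

**Proof.** Put $\lambda=L/\ln m\ge1$. Include each letter in $S$ independently with probability $\delta=e^{-2\lambda}$.

Fix $Q=(q_x)$. Letters with $q_x<a^{-2}$ contribute at most $2L/a\le1$ to $\sum q_x\ln(1/q_x)$. For each other letter, put
$$Y_x=q_x\big(\mathbf 1[x\in S]\ln(1/q_x)-\ln m\big).$$
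By (7), $I(Q,W^S)\le\ln m+2+\sum Y_x$.

We claim that $\mathbf Ee^{\lambda mY_x}\le1$. Let $u=mq_x$, $A=\lambda u\ln m$ and $B=\lambda u\ln(1/u)$. Then
$$\mathbf Ee^{\lambda mY_x}=(1-\delta)e^{-A}+\delta e^B.$$
The claim is clear if $B\le0$. Otherwise $B\le\lambda/e$, and also $B\le2\lambda A$ because $\ln(1/u)\le2L$. Therefore
$$\delta(e^B-1)\le\delta e^B\min(1,B)\le2\lambda e^{-(2-1/e)\lambda}\min(1,A)\le0.4\min(1,A).$$
On the other hand,
$$(1-\delta)(1-e^{-A})\ge(1-e^{-2})(1-e^{-1})\min(1,A)\ge0.5\min(1,A).$$
This proves the claim.

By independence and Markov's inequality, $\Pr[I(Q,W^S)>\ln m+3]\le e^{-\lambda m}$. The probability that this happens for some $Q_i$ is at most $(2/e)^{\lambda m}<1/2$.

A binomial variable is at least the floor of its mean with probability at least $1/2$. So some $S$ has all $I(Q_i,W^S)\le\ln m+3$ and also $C(W^S)\ge\ln(a\delta)=L-2\lambda$. As $\ln m\ge4$, its score is at most
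$$\frac{\ln m+3}{L}\cdot\frac{\ln m}{\ln m-2}\le\frac{\ln m+10}{L}.\qquad\square$$

### 6.3 Long Lists

**Lemma 10.** *For every $N$, some channel has score at most $1-\Omega\big(N^{-2/(a-1)}/L\big)$.*

**Proof.** Put $d=a-1$, $\varepsilon=1/(20a)$ and $r=N^{-1/d}/250$. Consider the distributions $P$ with $|p_x-1/a|\le\varepsilon$ for all $x$. In the first $d$ coordinates they form a translate of
$$\Big\{v\in[-\varepsilon,\varepsilon]^d:\Big|\sum v_i\Big|\le\varepsilon\Big\}.$$
A sum of independent uniform variables on $[-\varepsilon,\varepsilon]$ has a symmetric unimodal density. So this set has volume at least $(2\varepsilon)^d/d\ge\varepsilon^d$. Any $N$ balls of $\ell_1$-radius $r$ have total volume at most $N(2er/d)^d<\varepsilon^d$. Hence one such $P$ has $\|Q_i-P\|_1\ge r$ for all $i$.

We build a channel for which $P$ is nearly optimal. Put
$$c_x=\frac{\ln(a/e)}{\ln(1/(ep_x))}.$$
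We have $|\ln(ap_x)|\le0.052$, and $|\ln(a/e)|\ge0.098$ for every integer $a\ge2$. Thus $1/2\le c_x\le3$. Let $W$ transmit $x$ with probability $\tau c_x$ and erase it otherwise. As $\tau\to0$, uniformly in $Q=(q_x)$,
$$I(Q,W)=\tau F(Q)+O(\tau^2),\qquad F(Q)=\sum_xc_xq_x\ln\frac1{q_x}.$$
All partial derivatives of $F$ at $P$ equal $\ln(a/e)$. Together with Pinsker's inequality, this gives
$$F(P)-F(Q)=\sum_xc_x\Big(q_x\ln\frac{q_x}{p_x}-q_x+p_x\Big)\ge\frac12D(Q\|P)\ge\frac14\|Q-P\|_1^2.$$
Since $0<F(P)\le3L$, the score is at most $1-r^2/(13L)$ for small $\tau$. $\square$

## 7 The Tradeoff

**Proof of Theorem 1.** Lemma 1 turns the results of Section 5 into lower bounds on $\rho$. Lemma 2 turns those of Section 6, with $N=2^{k+1}$, into upper bounds. Take $k_0\ge2c$.

*Part 1.* Use Lemma 5 with $j=k-c$, and Lemma 8.

*Part 2.* Lemma 5 with $j=\min(k-c,\lfloor\log a\rfloor)$ gives $\rho=\Omega(1/L)$. Put $m_0=\kappa\log2\kappa$. Then $1\le m_0\le2a$ and $k=\Theta(m_0L/\ln2m_0)$.

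For the lower bound, apply Lemma 6 with $m=\lfloor\epsilon m_0\rfloor$. For a small constant $\epsilon$, the description has at most $k/2$ bits. If $m<e^4$, then $\log m_0=O(1)$ and the bound is trivial.

For the upper bound, apply Lemma 9 with $m=Km_0$. For a large constant $K$, we have $m\ge e^4$ and $k+1\le mL/\ln m$. If $m>a$, the bound follows from $\rho\le1$.

*Part 3.* Lemma 10 gives the upper bound on $\rho$. For the lower bound, let $K$ be a large constant. If $k\ge Ka$, apply Lemma 7 with $b=\lfloor(k-Ka)/(a-1)\rfloor$, and note that $4^{-b}=O(2^{-2k/(a-1)})$. If $a\le k<Ka$, we need only $1-\rho=O(1/L)$. This follows from Part 2 at $k=a$ when $a\ge k_0$, and is trivial for smaller $a$. $\square$

**Proof of Corollary 1.** Apply Lemma 6 with $m=\lceil Ka^\sigma\rceil$ for a large constant $K$, and Lemma 9 with $m=e^{-11}a^\sigma$. For large $c_1$, both values lie in $[e^4,a]$, and both satisfy $mL/\ln m=\Theta(a^\sigma/\sigma)$. The first gives $\rho(a,k)\ge\sigma$ for some $k=O(a^\sigma/\sigma)$. The second gives $\rho(a,k)<\sigma$ whenever $k+1\le mL/\ln m$. $\square$

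**Proof of Theorem 2.** Every lower bound on $\rho$ came from Lemma 1, whose encoders run in polynomial time. Every nontrivial upper bound came from Lemma 2, which holds relative to any fixed oracle. $\square$
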